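# Limits of Multirate Delivery with Finite-Length Packets in Large Broadcast Erasure Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many users can profit from feedback when one ordered stream is broadcast at several rates. Erasures are memoryless and independent across users, acknowledgments reach only the sender, and each transmission has $L$ bits including any header. For arbitrary codes, we prove that after $O(L)$ users are removed, the rates of all the others are achievable without feedback to within a factor $1+\epsilon$. The implied constant depends only on $\epsilon$ and the smallest link capacity, and the order $L$ is tight. For fixed $L$ and capacities dense in an interval, this determines exactly which continuous nondecreasing rate profiles remain achievable as the network grows. For two or more classes of $N$ users each, with fixed distinct capacities below one and an arrival rate at least the largest capacity, we bound the feedback gain above and below by expressions of the form $a\min\{1,2^{L-bN}\}$. The gain is thus bounded away from zero while $N$ is below a small multiple of $L$. Above a large multiple of $L$ it is exponentially small, although never zero.

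## I. Introduction

Wireless streaming services send the same ordered data to large audiences whose links differ in quality. A single-rate code must either abandon the weak users or slow down the strong ones. Multirate delivery lets each user advance through the stream at its own speed. Without feedback, this is done by protecting different parts of the data unequally, as in priority encoding [1].

Network coding with acknowledgments can do better. A packet overheard by a weak user can be retransmitted for a strong user with an older packet added to it, so that one slot serves both. Building on the scheme of [2], Fu, Sadeghi and Médard [3] and Zarrabian, Tabataba, Molavipour and Sadeghi [4] estimated the resulting delivery rates. In [4], users whose capacity exceeds the packet arrival rate keep up with the source, and the other users still obtain positive rates. That paper ends by suggesting that the weaker users' rates vanish as users are added. It asks for a code that supports many users, and for a study of fairness.

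The standard converses cannot decide this question. The bounds of Wang [5], of Gatzianas, Georgiadis and Tassiulas [6], and of [7] for nested messages let users pool their observations and then apply El Gamal's theorem on physically degraded channels [8]. They ignore the packet length, and they do not tighten when a user is duplicated. The matching codes rely on public feedback or on long packets that make headers negligible. Nor is it enough to observe that those particular headers grow with the network. For two users with independent, unequal erasures and private messages, any positive feedback rate already enlarges the capacity region [9].

Related losses are known in other models. The value of state information can vanish when a message has many receivers [10]. Linear feedback schemes perform poorly in large Gaussian multicast [11], and sufficiently noisy feedback is useless on some two-user Gaussian channels [12]. To our knowledge, no earlier converse relates the value of perfect feedback for multirate delivery to the audience size and the packet length.

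### A. Approach and contributions

Our starting point is that whatever the sender does in response to acknowledgments adds randomness to its transmissions. Nearly every user pays for this randomness in full, whereas its benefit is divided among the users. In the model of Section II, this gives the following results.

- We prove a converse for all codes, linear or not (Theorem 1). It implies that, for fixed accuracy and fixed smallest capacity, feedback helps only $O(L)$ users (Theorem 2). These results are in Section III.

- We answer the questions of [4] for fixed $L$. If the capacities accumulate just above the arrival rate and those users keep up with the source, then the rates of all users whose capacities are bounded away below it tend to zero, under every code (Corollary 1). For capacities dense in an interval, we find the exact limiting rate profiles and the best fair allocation (Corollary 2). A companion bound covers linear codes whose coefficient headers are free but bounded (Theorem 3).

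- For classes of $N$ users, we determine the feedback gain up to the constants in its prefactor and exponent (Theorem 4). The lower bound uses sparse signals to make short packets behave like long ones. This is done in Section IV. Section V gives numerical values and Section VI concludes.

## II. System Model

A sender broadcasts packets $\mathbf p_1,\mathbf p_2,\ldots$ to users $U_1,\ldots,U_\nu$. The packets are independent and uniform on $\mathbb F_q$, where $q=2^L$. They arrive at the sender as a Bernoulli process of rate $\lambda\in(0,1]$. We write $\bar x=1-x$ and $\ell=\ln q$. Information is measured in nats, and $h(\cdot)$ is the binary entropy.

In slot $t$ the sender transmits $X_t\in\mathbb F_q$. User $U_i$ observes $Y_{i,t}=X_t$ if $Z_{i,t}=1$, and an erasure otherwise. The $Z_{i,t}$ are Bernoulli variables with mean $c_i\in(0,1]$, the *link capacity*. They are independent of one another, of the packets and of the arrivals. After each slot the sender learns all the $Z_{i,t}$.

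**Definition 1.** A *code* chooses $X_t$ as any function of the packets that have arrived, the past acknowledgments, and independent randomness $\Omega$ shared by all parties. User $U_i$ outputs packets in order, using its own observations and $\Omega$. The number it has output by time $t$ is $d_i(t)$.

This is the private feedback model of [6]. Any description of coefficients that depend on the feedback must fit within the $L$ bits. In [3] and [4] that description is not charged, and we return to this case in Section III-E.

**Definition 2.** A vector $\mathbf R\ge0$ is *achievable* if, for every $\epsilon>0$, some code has the following property with probability at least $1-\epsilon$: all output packets are correct, and $\liminf_t d_i(t)/t\ge R_i-\epsilon$ for every $i$.

The achievable set is closed. Packets that have not arrived can only be guessed, so $R_i\le\lambda$.

**Definition 3.** The *load* of a set $\mathcal S$ of users is
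$$\Lambda_{\mathcal S}(\mathbf R)=\int_0^\infty\max\{1/c_i:\ i\in\mathcal S,\ R_i>x\}\,dx,$$
where an empty maximum is zero. We omit the subscript when $\mathcal S$ contains all users.

**Example 1.** If $c_1>\dots>c_k$ and $R_1\ge\dots\ge R_k$, then with $R_{k+1}=0$ and $1/c_0=0$,
$$\Lambda=\sum_{r=1}^k\frac{R_r-R_{r+1}}{c_r}=\sum_{r=1}^kR_r\Big(\frac1{c_r}-\frac1{c_{r-1}}\Big).\tag{1}$$
This is the fraction of time needed to send each packet at the speed of the weakest user that needs it.

**Definition 4.** For $0<g\le1$, a nonempty set of users is *$g$-separated* if any two members have capacities differing by at least $g$.

### A. Coding without feedback

Our baseline is a streaming form of priority encoding [1].

**Proposition 1.** Without feedback, $\mathbf R$ is achievable if and only if $\max_iR_i\le\lambda$ and $\Lambda(\mathbf R)\le1$.

*Proof.* Necessity is the classical degraded broadcast bound. It also follows from (9) below, with $A=0$ and $\beta\to\infty$.

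For sufficiency, assume that both inequalities are strict. Raise each rate to the largest rate of any user that is no stronger, merge equal capacities, and discard zero rates. The load is unchanged and has the form (1). Put $w_r=(1+\zeta)(1/c_r-1/c_{r-1})$, where $\zeta>0$ is small enough that $\sum_rw_rR_r\le1$.

Cut the stream into generations of sizes $n_0+1,n_0+2,\ldots$, and reserve a fraction $w_rR_r$ of the slots for substream $r$. For each generation in turn, of size $n$ say, substream $r$ carries $\lceil w_rn\rceil$ fresh random linear combinations.

If a generation ends with packet $m$, then substreams $1,\ldots,r$ finish it by time $(1+o(1))m/R_r$. Together they carry at least $(1+\zeta)n/c_r$ combinations. A user of capacity $c_r$ therefore fails to decode with probability exponentially small in $n$. The sum of these probabilities tends to zero as $n_0\to\infty$. Since $R_1<\lambda$, a fixed initial delay makes all generations available on time with probability arbitrarily close to one. ∎

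## III. Delivery Rate Analysis

Fix a code and a horizon $n$. Reveal the arrival times to all users and include them in $\Omega$. All information quantities in this section are conditioned on $\Omega$. Let $\mathbf P=(\mathbf p_1,\ldots,\mathbf p_n)$. For a prefix $W$ of $\mathbf P$ and a set $\mathcal T$ of users, we use the following quantities:

- $G_i(W)=\sum_{t=1}^nH(X_t\mid W,Y_i^{t-1})$, the total innovation offered to $U_i$ when $W$ is known;
- $A=H(X^n\mid\mathbf P)$, the randomness that feedback puts into the transmissions;
- $D(\mathcal T)=I(Z_{\mathcal T}^n;X^n\mid\mathbf P)$, the part of this randomness that concerns $\mathcal T$.

If $Q$ is determined by $\mathbf P$ and the erasures before slot $t$, then $Z_{i,t}$ is independent of $(Q,X_t)$. Hence
$$H(Y_{i,t}\mid Q)=h(c_i)+c_iH(X_t\mid Q).\tag{2}$$
In particular, $H(Y_i^n\mid W)=nh(c_i)+c_iG_i(W)$.

### A. Cost of adapting to feedback

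**Lemma 1.** For pairwise disjoint sets $\mathcal T_a$, we have $\sum_aD(\mathcal T_a)\le A$. Moreover, for every $i$ and $W$,
$$G_i(W)\ge A-D(\{i\}).$$

*Proof.* The sequences $Z^n_{\mathcal T_a}$ are independent given $\mathbf P$. So $\sum_aD(\mathcal T_a)\le D(\bigcup_a\mathcal T_a)\le A$. Since conditioning reduces entropy,
$$G_i(W)\ge\sum_tH(X_t\mid\mathbf P,X^{t-1},Z_i^n)=H(X^n\mid\mathbf P,Z_i^n)=A-D(\{i\}).\qquad∎$$

### B. Comparison of two users

Without feedback, a weaker user is offered at least as much innovation as a stronger one. We need a version of this fact whose error is linear in $D$, so that the cost in Lemma 1 can cancel it. The square-root error given by Pinsker's inequality would not suffice.

We begin with one slot. The proof is in the spirit of the comparison between divergence and Hellinger distance for bounded likelihood ratios [13]. Fix $\beta\ge1$ and put
$$\rho=(q+1)\beta e^{-\beta}.$$

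**Lemma 2.** Let $X\in\mathbb F_q$, $V$, $Z$ and $Z'$ be jointly distributed finite random variables. Suppose that $Z$ and $Z'$ are Bernoulli with means $0<c<c'$, and that each is independent of $X$. Let $Y$ and $Y'$ be the erased versions of $X$ determined by $Z$ and $Z'$. Then
$$I(Y;V)-I(Y';V)\le\frac{2c'(\beta+2)}{c'-c}\big[I(Z;V\mid X)+I(Z';V\mid X)\big]+2\rho .$$

*Proof.* Form $\tilde Y$ in the same way as $Y$, but with a copy of $Z$ independent of $(X,V)$. Then $I(\tilde Y;V)=cJ$, where $J=I(X;V)$.

Let $P$ and $\tilde P$ be the laws of $(Y,V)$ and $(\tilde Y,V)$. They have the same marginals, whose product we call $M$. The Hellinger bound on divergence and data processing give
$$\sum\big(\sqrt P-\sqrt{\tilde P}\big)^2\le D_{\rm KL}(P\|\tilde P)\le I(Z;X,V)=I(Z;V\mid X).\tag{3}$$
With $\varphi(x)=x\ln x-x+1\ge0$, we have
$$I(Y;V)=\sum M\varphi(P/M),\qquad I(\tilde Y;V)=\sum M\varphi(\tilde P/M).$$
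At $(y,v)$, both likelihood ratios are at most $1/P_Y(y)$.

Call $y$ *rare* if $P_Y(y)<e^{-\beta}$. In either sum, a rare $y$ contributes at most $P_Y(y)\ln(1/P_Y(y))\le\beta e^{-\beta}$. All rare values together therefore contribute between $0$ and $\rho$.

For the other values, both ratios lie in $[0,e^\beta]$. Let $\psi(u)=\sqrt{\varphi(u^2)}$. At $u^2=e^s\ne1$,
$$\psi'(u)^2=\frac{s^2}{s-1+e^{-s}}\le2+\max\{s,0\}.$$
For $s<0$ this follows from $e^{-s}\ge1-s+s^2/2$. For $s>0$ it follows from $e^{-s}\ge(2-s)/(2+s)$. Thus $\psi$ is $\sqrt{\beta+2}$-Lipschitz on $[0,e^{\beta/2}]$.

By (3) and the triangle inequality in $L^2(M)$, the square roots of the non-rare parts of the two sums differ by at most
$$\delta=\sqrt{(\beta+2)I(Z;V\mid X)}.$$
Apply the same argument to $Y'$, with $\delta'$ defined from $Z'$. This gives
$$I(Y;V)\le(\sqrt{cJ}+\delta)^2+\rho,\qquad c'J\le\big(\sqrt{I(Y';V)}+\delta'\big)^2+\rho.\tag{4}$$

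Put $\theta=\sqrt{c/c'}$ and use $(x+y)^2\le x^2/\theta+y^2/(1-\theta)$ in both inequalities. Since $c/\theta=\theta c'$,
$$I(Y;V)\le\theta c'J+\frac{\delta^2}{1-\theta}+\rho\le I(Y';V)+\frac{\delta^2+\delta'^2}{1-\theta}+2\rho.$$
Finally, $1/(1-\theta)\le2c'/(c'-c)$. ∎

We now exchange the two users one slot at a time. This is the telescoping used for less noisy channels [14], arranged so that it remains valid with feedback.

**Lemma 3.** If $c_i\ge c_j+g$, then for every prefix $W$,
$$G_i(W)-G_j(W)\le\kappa D(\{i,j\})+\frac{2n\rho}{g},\qquad\kappa=\frac{4(\beta+2)}g.$$

*Proof.* For $0\le s\le n$, define
$$\Gamma_s=\sum_{t\le s}H(X_t\mid W,Y_j^{t-1})+\sum_{t>s}H(X_t\mid W,Y_j^s,Y_{i,s+1}^{t-1}).$$
Then $\Gamma_0=G_i(W)$ and $\Gamma_n=G_j(W)$. Put $Q_s=(W,Y_j^{s-1})$ and $V_s=Y_{i,s+1}^n$. The terms with $t\le s$ agree in $\Gamma_{s-1}$ and $\Gamma_s$. Applying (2) and the chain rule to the remaining terms gives
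$$
\begin{aligned}
c_i(\Gamma_{s-1}-\Gamma_s)&=H(V_s\mid Q_s,Y_{i,s})-H(V_s\mid Q_s,Y_{j,s})\\
&=I(Y_{j,s};V_s\mid Q_s)-I(Y_{i,s};V_s\mid Q_s).
\end{aligned}\tag{5}
$$
The indicators $Z_{i,s}$ and $Z_{j,s}$ are independent of $(Q_s,X_s)$. So Lemma 2 applies for each value of $Q_s$. Since $c_i\ge g$, averaging gives
$$\Gamma_{s-1}-\Gamma_s\le\frac\kappa2\big[I(Z_{j,s};V_s\mid Q_s,X_s)+I(Z_{i,s};V_s\mid Q_s,X_s)\big]+\frac{2\rho}g.\tag{6}$$

The triple $(V_s,Q_s,X_s)$ is a function of $(\mathbf P,X^n,Z_j^{s-1},Z_{i,s+1}^n)$. By independence of the packets and erasures,
$$
\begin{aligned}
I(Z_{j,s};V_s\mid Q_s,X_s)&\le I(Z_{j,s};X^n\mid\mathbf P,Z_i^n,Z_j^{s-1}),\\
I(Z_{i,s};V_s\mid Q_s,X_s)&\le I(Z_{i,s};X^n\mid\mathbf P,Z_j^n,Z_{i,s+1}^n).
\end{aligned}\tag{7}
$$
Sum the first line by the forward chain rule and the second by the backward chain rule. Each sum is at most $D(\{i,j\})$. Summing (6) over $s$ completes the proof. ∎

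### C. Delivery rate

**Theorem 1.** Let $\mathcal S_1,\ldots,\mathcal S_N$ be pairwise disjoint sets of users, each $g$-separated, with $gN\ge100$. Every achievable $\mathbf R$ satisfies
$$\frac1N\sum_{a=1}^N\Lambda_{\mathcal S_a}(\mathbf R)\le1+g^{-2}\,2^{\,L-gN/12}.\tag{8}$$

**Corollary 1.** Fix $L$, $g$, and an infinite sequence of users with infinitely many capacities in $(\lambda,\lambda+\zeta)$ for every $\zeta>0$. For each $\nu$, take any achievable vector for the first $\nu$ users that gives rate $\lambda$ to all users with $c_i>\lambda$. Then
$$\max\{R_j:\ j\le\nu,\ c_j\le\lambda-g\}\longrightarrow0\qquad(\nu\to\infty).$$

Under these hypotheses, the decline suspected in [4] occurs for every coding method.

*Proof of Theorem 1.* Fix $\epsilon>0$ and a code as in Definition 2. For large $n$, user $U_i$ recovers the first $\lfloor n(R_i-2\epsilon)^+\rfloor$ packets from $Y_i^n$ with error probability at most $2\epsilon$.

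Consider one of the sets. Delete every member whose rate does not exceed that of a weaker member. This preserves the load. List the remaining users as $i_1,\ldots,i_k$ by decreasing capacity. Let $m_1\ge\dots\ge m_k$ be their prefix lengths, let $m_{k+1}=0$, and let $W_r$ consist of the first $m_r$ packets.

With $f=\ln2+2\epsilon n\ell$, Fano's inequality and (2) give
$$(m_r-m_{r+1})\ell-f\le I(W_r;Y_{i_r}^n\mid W_{r+1})=c_{i_r}\big[G_{i_r}(W_{r+1})-G_{i_r}(W_r)\big].$$
Divide by $c_{i_r}$ and sum over $r$. The right side becomes
$$G_{i_k}(W_{k+1})-G_{i_1}(W_1)+\sum_{r<k}\big[G_{i_r}(W_{r+1})-G_{i_{r+1}}(W_{r+1})\big].$$
The first term is at most $n\ell$, and $k-1\le1/g$. Lemmas 1 and 3 therefore give
$$\sum_r\frac{(m_r-m_{r+1})\ell-f}{c_{i_r}}\le n\ell-A+D(\{i_1\})+\kappa\sum_{r<k}D(\{i_r,i_{r+1}\})+\frac{2n\rho}{g^2}.\tag{9}$$

Now sum (9) over the $N$ sets. Their first users are distinct. All the pairs with odd $r$ are mutually disjoint, and so are all the pairs with even $r$. By Lemma 1, the terms involving $A$ and $D$ total at most
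$$(-N+1+2\kappa)A.$$
Choose $\beta=gN/10\ge10$. Then $g(1+2\kappa)\le17+0.8gN\le gN$, so this total is nonpositive.

Divide by $Nn\ell$, let $n\to\infty$, and then let $\epsilon\to0$. By (1), the average load is at most $1+2\rho/(g^2\ell)$. For $\beta\ge10$,
$$\frac{2\rho}\ell\le\frac{3q}{\ln2}\,\beta e^{-\beta}\le q\,2^{-5\beta/6}=2^{L-gN/12}.\qquad∎$$

*Proof of Corollary 1.* Fix $N\ge100/g$ and $\zeta>0$. For large $\nu$, there are $N$ users with capacities in $(\lambda,\lambda+\zeta)$. Each, taken as a singleton, has load at least $1-\zeta/\lambda$. Adding a user with $c_j\le\lambda-g$ to one of these singletons raises its load by at least $gR_j$. By (8),
$$gR_j\le N\big(\zeta/\lambda+g^{-2}2^{L-gN/12}\big),$$
uniformly in $j$. Let $\nu\to\infty$, then $\zeta\to0$, and then $N\to\infty$. ∎

The proof of Theorem 1 uses only one deadline. It therefore also applies to block codes with nested message sets.

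### D. Arbitrary link capacities

The separation hypothesis can be removed by setting aside a bounded number of users.

**Theorem 2.** Suppose that all capacities are at least $c_{\min}>0$. Let $0<\epsilon\le1$ and $g=\epsilon c_{\min}/4$. For every $\nu$ and every achievable $\mathbf R$, there is a set $\mathcal E$ of users with
$$|\mathcal E|\le20g^{-2}\big(L+3\log_2(1/g)\big)$$
such that the rates $R_i/(1+\epsilon)$, $i\notin\mathcal E$, are simultaneously achievable without feedback.

**Corollary 2.** Fix $L$. Let $c_1,c_2,\ldots$ be a dense sequence in $[c_-,c_+]$, where $0<c_-<c_+\le1$. Let $R(\cdot)$ be nonnegative, continuous and nondecreasing. Then $(R(c_1),\ldots,R(c_\nu))$ is achievable for every $\nu$ if and only if
$$R(c_+)\le\lambda\qquad\text{and}\qquad\frac{R(c_-)}{c_-}+\int_{c_-}^{c_+}\frac{dR(c)}c\le1.\tag{10}$$

In [3], an allocation is called fair if $R(c)=\alpha c$. By (10), the largest fair fraction that survives as such a network grows is
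$$\alpha=\min\Big\{\frac\lambda{c_+},\ \frac1{1+\ln(c_+/c_-)}\Big\}.$$

*Proof of Theorem 2.* Put $N=\lceil15(L+3\log_2(1/g))/g\rceil$. Since $g\le1/4$, we have $gN\ge100$, and the right side of (8) is at most $1+g$.

Sort the users into the capacity bins $((r-1)g,rg]$. In each bin, mark the $N$ users with the highest rates, or all its users if there are fewer. Let $\mathcal E$ be the marked set. Its size is at most $N\lceil1/g\rceil$, which is within the stated bound. We may assume that some user is unmarked.

For each bin containing an unmarked user, call the largest unmarked rate its *height*. Scan these bins by decreasing height, and select a bin unless it is adjacent to one already selected. Let $\mathcal S_a$ contain the $a$th marked user of every selected bin. These $N$ sets are disjoint and $g$-separated.

Every unmarked user $j$ lies in or next to a selected bin of height at least $R_j$. So each $\mathcal S_a$ contains a user $i$ with $R_i\ge R_j$ and $c_i\le c_j+2g\le(1+\epsilon/2)c_j$. By Definition 3,
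$$\Lambda_{\mathcal E^c}(\mathbf R)\le(1+\epsilon/2)\Lambda_{\mathcal S_a}(\mathbf R)\quad\text{for every }a.$$
Theorem 1 now gives $\Lambda_{\mathcal E^c}(\mathbf R)\le(1+\epsilon/2)(1+g)\le1+\epsilon$. Proposition 1 finishes the proof. ∎

*Proof of Corollary 2.* By (1), the load of a finite set of users is a lower Riemann–Stieltjes approximation to the second expression in (10). Sufficiency follows from Proposition 1.

For necessity, $R(c_+)\le\lambda$ follows by continuity. Apply Theorem 2 to the first $\nu$ users. The number removed is bounded independently of $\nu$, so the largest gap left by the remaining capacities in $[c_-,c_+]$ tends to zero. Their load is at most $1+\epsilon$ and converges to the expression in (10). Let $\epsilon\to0$. ∎

### E. Linear codes with a free header

Consider now codes $X_t=\sum_mv_{t,m}\mathbf p_m$, where the coefficient vector $v_t$ depends only on $\Omega$ and the past acknowledgments. Give every $v_t$ to every user at no cost. Assume only that these vectors can be described with $L_h$ bits per slot, in the sense that $H(v^n)\le nL_h\ln2$ for all $n$.

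**Theorem 3.** For such codes, any field size, and any $N$ pairwise disjoint $g$-separated sets, the achievable rates satisfy
$$\frac1N\sum_{a=1}^N\Lambda_{\mathcal S_a}(\mathbf R)\le1+\frac{6L_h}{gN}.$$

*Proof.* Identify packets and received transmissions with their coefficient vectors, and an erasure with the zero vector. In $G_i$ and $\Gamma_s$, replace conditional entropy by expected rank modulo the span of the conditioning variables. The chain rule still holds, and (2) holds without the term $h(c_i)$. Redefine $D(\mathcal T)=I(Z_{\mathcal T}^n;v^n)$.

Let $\xi_s$ indicate that $v_s$ lies in the span of $(Q_s,V_s)$ but not in the span of $Q_s$. Then (5) becomes
$$c_i(\Gamma_{s-1}-\Gamma_s)=\mathbb E[(Z_{j,s}-Z_{i,s})\xi_s].$$
For either indicator $Z$, with mean $c$, one term of the Hellinger bound gives
$$\big|\sqrt{\mathbb E[Z\xi_s]}-\sqrt{c\,\mathbb E\xi_s}\big|\le\sqrt{I(Z;\xi_s)}.$$
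This replaces (4), with $\beta+2$ replaced by $1$ and $\rho$ by $0$. Since $\xi_s$ is a function of $(v^n,Z_j^{s-1},Z_{i,s+1}^n)$, the argument of (7) gives
$$G_i(W)-G_j(W)\le(4/g)D(\{i,j\}).$$

Given $v^n$ and the erasures, entropy equals $\ell$ times rank. So Fano's inequality applies as in Theorem 1. In the telescoped sum, bound $G_{i_k}$ by $n$ and drop $-G_{i_1}$. Over all $N$ sets, the pair terms $D$ total at most $2H(v^n)$. The average load is therefore at most $1+8L_h\ln2/(gN)$, and $8\ln2<6$. ∎

In the setting of Corollary 1, suppose that infinitely many users have $c_j\le\lambda-g$. Pair the $N$ best served of them with users whose capacities lie in $(\lambda,\lambda+\zeta)$. Theorem 3 bounds their mean rate by $\zeta/(g\lambda)+6L_h/(g^2N)$. So even with a free header of fixed size, the mean rate of the users with $c_j\le\lambda-g$ tends to zero.

## IV. Feedback Gain Analysis

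We now show that both the threshold and the exponential term in Theorem 1 are real. Consider $K\ge2$ classes of $N$ users each, with capacities $1>\gamma_1>\dots>\gamma_K>0$. Assume $\lambda\ge\gamma_1$.

**Definition 5.** The *feedback gain* $\Delta(N,L)$ is the supremum of $\Lambda(\mathbf R)-1$ over achievable vectors that are constant on each class.

By Proposition 1, $1+\Delta$ is the smallest factor by which the region of class rates without feedback must be enlarged to contain the region with feedback.

**Theorem 4.** There are positive constants $a_1,a_2,b_1,b_2$, depending only on $\gamma_1,\ldots,\gamma_K$, such that for all $N,L\ge1$,
$$a_1\min\{1,2^{L-b_1N}\}\le\Delta(N,L)\le a_2\min\{1,2^{L-b_2N}\}.$$

This also shows that the order $L$ in Theorem 2 is necessary when $\epsilon<a_1$. Take $N=\lfloor L/b_1\rfloor$ and achievable class rates of load greater than $1+\epsilon$. Removing fewer than $N$ users leaves every class present, so the load does not change.

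The rest of this section proves Theorem 4.

### A. Upper bound

Let $g$ be the smallest gap between the capacities, and form $N$ disjoint sets with one user from each class. If $gN\ge100$, Theorem 1 gives $\Delta\le g^{-2}2^{L-gN/12}$. In all cases $\Delta\le1/\gamma_K$, because rates are at most one. So we may take $b_2=g/12$ and $a_2=\max\{g^{-2},2^9/\gamma_K\}$.

### B. Coding scheme

We serve only two classes: *strong* users with capacity $u=\gamma_1$ and *weak* users with capacity $c=\gamma_2$. As in [5] and [6], transmitted symbols are sorted by the set of users that received them. Announcing this set costs $N$ bits, which may be far more than a packet holds. We therefore use a sparse signal and announce the set only for its nonzero symbols. A sufficiently rare symbol carries, in its position, much more than $N$ bits.

Set
$$b=\frac{12}{c^2\bar u},\qquad p=\min\{\tfrac12,(q-1)e^{-bN}\},\qquad M=\frac2{\bar u(1-c/u)}.$$
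Let $\sigma$ be zero with probability $1-p$, and otherwise uniform on the nonzero field elements. Put $\eta=H(\sigma)/\ell\le1$. Since $H(\sigma)\ge p\ln((q-1)/p)$,
$$\eta\ge p\qquad\text{and}\qquad\eta\ge pbN/\ell.\tag{11}$$

We use three standard facts [14], [15]. In each, a fixed positive rate margin makes the failure probability exponentially small in the block length.

1. A random code for a discrete memoryless channel is decodable at rates below its mutual information.
2. For i.i.d. pairs, one sequence is recoverable from the other together with a uniformly random hash whose rate exceeds the conditional entropy.
3. A block of packets is recoverable from a proportionally larger number of uniformly random linear combinations.

The sizes below are nominal. Each is adjusted by an arbitrarily small multiple of $n$ to provide these margins.

Transmission proceeds in frames with parameters $n=n_0+1,n_0+2,\ldots$. Each frame introduces a generation with a *sparse part* of $n\eta$ packets and a *plain part* of $nM$ packets. After the frame, the sparse part and $nM(1-c/u)$ fresh combinations of the plain part join a first-in, first-out *repair queue*. Each frame takes $nB$ packets from this queue, padding with zeros if necessary, where
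$$B=c(1-\eta)+c^2\bar u\eta/u\le c.$$
The strong users know these repair packets, because they have decoded all earlier generations. A frame has four phases.

**Phase 1.** Encode the sparse part as $\sigma_1,\ldots,\sigma_n$, using a random codebook with i.i.d. entries distributed as $\sigma$. By the first fact, applied to a noiseless channel, this codeword identifies the sparse part. Encode $nc(1-\eta)$ repair packets by a uniform random codeword $C^n$, and send $\sigma_t+C_t$ for $n$ slots.

A weak user sees an additive noise channel with erasures, whose mutual information is $c(1-\eta)\ell$. It decodes $C^n$. Every served user can now subtract $C_t$ and obtain $\sigma_t$ in the slots it received.

**Phase 2.** Let $T_t$ be the set of weak users that received slot $t$ of Phase 1. Send the list $(T_t:\sigma_t\ne0)$ in time order, *without the positions $t$*, by an erasure code of rate $c$. This takes $npN\ln2/(c\ell)$ slots.

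For each subset $T$ of the weak users, define $\sigma_t^T=\sigma_t\mathbf 1\{T_t=T\}$. The $k$th nonzero symbol received by weak user $j$ corresponds to the $k$th list entry containing $j$. Hence $j$ learns the entire sequence $\sigma^T$ for every $T\ni j$.

**Phase 3.** Let $\pi_T=\Pr(T_t=T)$. For each $T$, including the empty set, send
$$n_T=n\,\frac{\bar u\pi_T\eta\ell+p\,h(\pi_T)}{u\ell}$$
independent uniform hash symbols of the sequence $\sigma^T$. To each symbol, add a fresh random combination of the frame's remaining $nc^2\bar u\eta/u$ repair packets.

A strong user removes the repair packets. Let $\hat\sigma_t$ be its erased observation of $\sigma_t$. The variable $\sigma^T_t$ is a function of a version of $\sigma_t$ that is revealed with probability $\pi_T$. So $I(\sigma_t^T;\sigma_t)\le\pi_T\eta\ell$, and
$$H(\sigma_t^T\mid\hat\sigma_t)=\bar uI(\sigma_t^T;\sigma_t)+H(\sigma_t^T\mid\sigma_t)\le\bar u\pi_T\eta\ell+p\,h(\pi_T).$$
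The user receives about $un_T$ hash symbols. By the second fact it recovers every $\sigma^T$, and therefore their sum and the sparse part.

Weak user $j$ removes the hashes for all $T\ni j$. Since $\sum_{T\ni j}\pi_T=c$, the expected number of clean combinations it receives is
$$c\sum_{T\ni j}n_T\ge nc^2\bar u\eta/u.$$
It therefore decodes the remaining repair packets.

**Phase 4.** Send $nM/u$ random combinations of the plain part. The strong users decode it. Each weak user stores about $nMc/u$ combinations, so it can decode the generation once the corresponding repair packets arrive.

The total failure probability over all frames tends to zero as $n_0\to\infty$.

### C. Lower bound

We have $\sum_Th(\pi_T)\le H(T_t)+1\le N\ln2+1$. Phase 2 and the $h(\pi_T)$ terms of Phase 3 thus use at most $n\omega$ slots, where by (11),
$$\omega=\frac{3pN}{c\ell}\le\frac{c\bar u\eta}4.$$
After padding, a frame has length $nF$, with
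$$F=1+\frac{\bar u\eta}u+\frac Mu+\omega\le\frac{M+2}u.$$
The strong users obtain the rate $R_s=(M+\eta)/F<u\le\lambda$. An initial delay handles the arrivals, as in Proposition 1.

The ratio of the repair queue's service rate to its input rate is
$$\tau=\frac B{\eta+M(1-c/u)}\le\frac{c\bar u}2<1.$$
The queue is therefore eventually always backlogged. Each frame is asymptotically negligible compared with the elapsed time, so the weak users obtain $R_w=\tau R_s$.

By (1), $\Lambda=R_s/u+R_w(1-c/u)/c$. The definition of $\tau$ gives $\tau(M+\eta)(1-c/u)=B-\tau\eta c/u$. Hence
$$F\Lambda=\frac{M+\eta}u+\frac Bc-\frac{\tau\eta}u=F-\omega+\frac{\eta(c\bar u-\tau)}u\ge F+\frac{c\bar u\eta}4.$$
Finally, $\eta\ge p\ge\frac12\min\{1,2^Le^{-bN}\}$. Theorem 4 follows with
$$a_1=\frac{cu\bar u}{8(M+2)},\qquad b_1=\frac b{\ln2}.\qquad∎$$

## V. Numerical Results

Consider two classes with capacities $0.8$ and $0.4$, and let $\lambda\ge0.8$. With one user per class and free coefficient vectors, the formula of [4] gives the rates $(0.8,1/15)$. Their load is $13/12$, a gain of about $8.3\%$. The bounds obtained by pooling observations permit this pair for every $N$.

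Theorem 1 instead gives $\Delta\le6.25\cdot2^{L-N/30}$ for $N\ge250$. Table I lists class sizes at which this bound guarantees a negligible gain.

**Table I.** Sufficient class sizes $N$.

| Packet length $L$ | $\Delta<10^{-3}$ | $\Delta<10^{-9}$ |
|---|---|---|
| 8 | 630 | 1,230 |
| 256 | 8,070 | 8,670 |
| 8,000 | 240,390 | 240,990 |

## VI. Conclusions

With independent memoryless erasures, private acknowledgments and $L$-bit transmissions, the multirate advantage of feedback extends to a number of users of order $L$, for fixed accuracy and fixed smallest capacity. For larger classes of users with distinct capacities, the gain decays exponentially in the class size. For fixed $L$ and capacities that fill an interval, a code without feedback attains every continuous nondecreasing rate profile that any code can sustain as the network grows.

The constants in the two exponents of Theorem 4 do not match, and the exact region when $N$ is comparable to $L$ is not determined here. The converses do not cover public acknowledgments or free headers of unbounded size.

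## References

[1] A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, 1996.

[2] J. K. Sundararajan, P. Sadeghi and M. Médard, "A feedback-based adaptive broadcast coding scheme for reducing in-order delivery delay," *NetCod*, 2009.

[3] A. Fu, P. Sadeghi and M. Médard, "Beyond the min-cut bound: Deterministic network coding for asynchronous multirate broadcast," arXiv:1401.0543.

[4] M. A. Zarrabian, F. S. Tabataba, S. Molavipour and P. Sadeghi, "Multirate packet delivery in heterogeneous broadcast networks," arXiv:1706.05729.

[5] C.-C. Wang, "Capacity of 1-to-K broadcast packet erasure channels with channel output feedback," arXiv:1010.2436.

[6] M. Gatzianas, L. Georgiadis and L. Tassiulas, "Multiuser broadcast erasure channel with feedback: Capacity and algorithms," arXiv:1009.1254.

[7] M. Gatzianas, S. Saeedi Bidokhti and C. Fragouli, "Feedback-based coding algorithms for broadcast erasure channels with degraded message sets," *NetCod*, 2012.

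[8] A. El Gamal, "The feedback capacity of degraded broadcast channels," *IEEE Trans. Inf. Theory*, 1978.

[9] Y. Wu and M. Wigger, "Coding schemes with rate-limited feedback that improve over the nofeedback capacity for a large class of broadcast channels," arXiv:1401.6219.

[10] A. Khisti, U. Erez, A. Lapidoth and G. W. Wornell, "Carbon copying onto dirty paper," *IEEE Trans. Inf. Theory*, 2007.

[11] Y. Wu, P. Minero and M. Wigger, "Insufficiency of linear-feedback schemes in Gaussian broadcast channels with common message," *IEEE Trans. Inf. Theory*, 2014.

[12] A. N. Ravi, S. R. B. Pillai, V. Prabhakaran and M. Wigger, "On the capacity enlargement of Gaussian broadcast channels with passive noisy feedback," arXiv:2009.08765.

[13] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: Exponential bounds and rates of convergence," *Bernoulli*, 1998.

[14] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

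[15] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.
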